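# Optimal Control of Queueing Networks with Unbounded Buffers Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communication and service networks are usually modeled with unbounded buffers, and a central goal of network control is to minimize their average backlog. Reinforcement learning and dynamic programming approach this minimum by solving ever larger finite problems. In this work, we show that no algorithm solves the problem exactly. It is undecidable whether the minimum average backlog of a network is at most a given rational number. This holds for feedforward networks of single-server nodes with three independent Bernoulli flows, at a load so light that every non-idling policy is stable. We also construct one network that has an optimal stationary policy but no computable one, for all admissible arrival and service rates. A learner with unlimited samples identifies such a policy with probability zero. These results are tight: the minimum can be approximated to any precision, and an optimal policy for this one network suffices to compute optimal policies for all others.

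## 1 Introduction

Routing and scheduling decisions determine how long packets stay in a network. Keeping the queues stable is well understood, since MaxWeight does so in very general settings [1]. Minimizing the average backlog, or equivalently the average delay, is much harder. Optimal policies are known only for special structures, such as the $c\mu$ rule [2] and symmetric server allocation [3].

Liu, Xie and Modiano [4] address general networks with their algorithm RL-QN. It learns the optimal policy of a system truncated at a threshold $U$ and uses a known stabilizing policy elsewhere. Under their assumptions, the truncated optimum is identified exactly in finite time, and the remaining gap is exponentially small in $U$.

It is natural to ask whether a better algorithm can close this gap. For instance, optimal policies might have a finite description, such as a family of thresholds, that a large enough truncation reveals. We show that this is false, even when all rates are known.

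### 1.1 Related Work

**Approximate control.** Methods for large or unbounded queueing state spaces include stable reinforcement learning [5], policy optimization [6], Thompson sampling [7] and numerical Brownian control [8]. They aim at stability, small regret or near-optimality.

**Complexity of optimal control.** The closest result is due to Papadimitriou and Tsitsiklis [9], who proved that optimal routing and scheduling in closed networks is EXP-complete. A closed network has finitely many states, so that problem is decidable. We borrow their principle that a target which leaves no room for waste turns chance into an adversary.

**Undecidability.** Gamarnik [10, 11] and Gamarnik and Katz [12] proved undecidability of stability and related questions for constrained random walks and for networks under a *given* policy. There the input includes the control rule, which supplies the zero tests of a counter machine. Undecidability is also known for Markov decision processes (MDPs) with a built-in control unit and counters [13], or with partial observation [14]. Our networks are fully observed and have no control unit, and the input contains no policy. To our knowledge, the decidability of optimal control for open networks has not been settled before.

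We also use several classical ideas: counter machines and computation by cycling a word through a queue [15], games without computable winning strategies [16], and the diagonal and majority-vote arguments of [17].

### 1.2 Our Contributions

- Deciding whether the minimum average backlog is at most $r$ is undecidable, even for lightly loaded feedforward networks (Theorem 1).
- In one fixed network, no optimal stationary policy can be computed or learned, although the minimum backlog has an explicit formula (Theorem 2).
- We prove matching upper bounds. The decision problem is $\Pi^0_1$-complete, and the network of Theorem 2 is the hardest one to control (Theorem 3).

Section 2 gives the model, Section 3 the construction and Section 4 the results. Detailed proofs are in the appendices.

## 2 System Model

We use a slotted version of the dynamic routing model of Kelly and Laws [18]. A network consists of a finite directed graph and finitely many flows. Node $v$ has a success probability $p_v\in(0,1]$ and is *reliable* if $p_v=1$. Flow $f$ has a source node, an arrival probability $\lambda_f\in(0,1)$ and a finite list of routes, which are paths starting at the source. The network is *feedforward* if the graph is acyclic.

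In slot $t$, each node may transmit one packet that it holds. The route of a packet is chosen when it leaves its source. A transmission by $v$ succeeds if $s_v(t)=1$, where $s_v(t)$ is a Bernoulli$(p_v)$ coin revealed after the decision. A successful packet moves to the next node of its route, or departs from the last one. An unsuccessful packet stays where it is.

At the end of the slot, each flow receives a packet with probability $\lambda_f$. All coins and arrivals are independent, and together they form the *outcome* of the slot. This gives the following MDP.

- **State:** the vector $Q(t)$ of queue lengths at the end of slot $t$, with $Q(0)=0$. There is one queue for each flow at its source and one for each route at each later node.
- **Action:** the queue served by each node, if any, and the routes chosen at the sources.
- **Cost:** the total backlog $|Q|=\sum_i Q_i$.

A policy may be randomized and may use the whole past. Define
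$$
C_T(\pi)=\mathbb E_\pi\sum_{t=0}^{T-1}|Q(t)|,\qquad \rho(\pi)=\limsup_{T\to\infty}\frac{C_T(\pi)}{T},\qquad \rho^*=\inf_\pi\rho(\pi).
$$
A policy is *optimal* if $\rho(\pi)=\rho^*$, and *stationary* if its action is a function of the current state. It is *regenerative* if it restarts afresh whenever the network is empty. Stationary policies are regenerative, as are rules based on packet ages or arrival order. A policy is *computable* if an algorithm returns its action probabilities, to any precision, at every history it can reach.

| Notation | Meaning |
|---|---|
| $M$, $\mathcal N(M)$ | A counter program and the network built from it |
| $A$, $B$ | The two unreliable nodes of $\mathcal N(M)$ |
| $L$ | The number of nodes in a track |
| $Z(t)$, $\rho_0$ | The backlog of the reference system and its limiting mean |

## 3 Our Approach

### 3.1 Overview

We compile a program into a network whose backlog has a simple lower bound on every sample path. A policy can meet this bound on all outcome sequences only by executing the program without halting. There are three obstacles.

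First, a network has no control unit. We add two *monitor* flows whose routes name the states and transitions of a finite automaton. The routes cross so that packets collide unless the controller's choices form a path in the automaton.

Second, the controller can postpone decisions. A packet that must wait at a bottleneck anyway could be kept at its source with its route undecided. We place an unreliable node $A$ before the bottleneck $B$, which makes such a delay risky.

Third, nothing tests a queue for zero. The controller can ignore a packet, or act as though an absent packet were present. We divide packets into generations, so that skipping a packet can leave $B$ with nothing it may send. Imaginary packets are excluded by traffic that occupies almost every slot with real ones.

### 3.2 Assumptions

Our positive results use a quantitative form of stabilizability.

**Assumption 1.** There is a known $K$ such that, from every state $Q$, some policy empties the network while accumulating an expected total backlog of at most $K|Q|^2$.

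The negative results already hold under a much stronger condition. Let $w_f$ be the maximum of $\sum_{v\in\text{route}}1/p_v$ over the routes of flow $f$. Call a network *lightly loaded* if $\sum_f\lambda_fw_f\le 1/2$.

For such a network, let $\Phi(Q)$ be the total expected number of transmissions that the present packets still need, counting $w_f$ for a packet at its source. Under any non-idling policy, $\Phi$ has drift at most $-1/2$ in every nonempty state. Thus every non-idling policy is a stabilizing policy in the sense of [4]. If $b$ bounds the increments of $\Phi$, then $\Phi^2+2b^2\Phi$ has drift at most $-\Phi\le-|Q|$ in those states. Hence Assumption 1 holds.

### 3.3 Construction

**Programs.** A *counter program* $M$ has counters $0,1,2$, initially zero, and finitely many lines. It starts at a non-halting line $\ell_0$. Each line has one of three forms.

- $\mathrm{inc}(i;\ell',\ell'')$: add one to counter $i$ and go to either $\ell'$ or $\ell''$.
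- $\mathrm{dec}(i;\ell',\ell'')$, with $i\in\{1,2\}$: if counter $i$ is positive, subtract one and go to $\ell'$. Otherwise go to $\ell''$.
- halt.

Counter $0$ is never tested, so we ignore its value. The program is *deterministic* if $\ell'=\ell''$ in every inc line. By Minsky's simulation [15, Chapter 14], halting is undecidable for deterministic programs. The same simulation converts a Turing machine with free binary choices into a counter program with the same choices.

**The automaton.** A *color* is a pair consisting of a *generation* in $\mathbb Z_4$ and a *letter* in $\{0,1,2,*\}$. The numbers of 1's and 2's in a generation represent the counters. The letter $0$ is filler, and stars provide room for future steps.

A state of the automaton is a tuple $(g,m,u,z)$. Here $g\in\mathbb Z_4$ is the current generation, and the *mode* $m$ is a non-halting line, *wipe* or *abort*. The automaton works in *passes*, each of which reads generation $g$ and writes generation $g+1$. The bits $u$ and $z$ record whether the current pass has made a decrement and whether it has read a star. The transitions are all possible executions of Algorithm 1.

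> **Algorithm 1: one transition from $(g,m,u,z)$**
>
> 1. Read nothing, or read a color $(g',x)$ with $g'\in\{g,g+1\}$. If $g'=g$ and $z=1$, then $x$ must be $*$.
> 2. If $g'=g+1$, begin a new pass. Replace $m$ by the next mode below, then set $g\leftarrow g+1$ and $u,z\leftarrow0$. The transition does not exist if the next mode is a halt line.
>    - After wipe, the next mode is $\ell_0$.
>    - After abort, or after a line with $z=0$, it is wipe.
>    - After an inc line with $z=1$, it is either $\ell'$ or $\ell''$.
>    - After a dec line with $z=1$, it is $\ell'$ if $u=1$ and $\ell''$ if $u=0$.
> 3. Determine a letter $y$ by the first rule that applies.
>    - If $m$ is wipe or abort, or $z=1$, then $y=*$.
>    - If nothing was read, then $y=0$.
>    - If $x=*$, then $y=i$ when $m$ increments counter $i$, and $y=0$ when $m$ is a dec line.
>    - If $m$ decrements counter $i$, $x=i$ and $u=0$, then $y=0$ and $u\leftarrow1$.
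>    - Otherwise $y=x$.
> 4. If a star was read, set $z\leftarrow1$.
> 5. Either write the color $(g+1,y)$, or write nothing and set $m\leftarrow$ abort.

**The network.** A *track* is a sequence of $L$ reliable nodes. We create tracks $I_c$ and $O_c$ for each color $c$, a track $X_q$ for each state $q$, and a track $Y_e$ for each transition $e$. We add reliable nodes $S_0,S_1,S_2,C$ and unreliable nodes $A,B$.

| Flow | Rate | Routes |
|---|---|---|
| Data | $\lambda$ | $S_0\to I_c\to A\to B\to C\to O_c$, one for each color $c$ |
| State monitor | $\lambda_1$ | $S_1\to X_q$, one for each state $q$ |
| Transition monitor | $\lambda_2$ | $S_2\to Y_e$, one for each transition $e$ |

The color of a data packet is the index of its route. The rates are *admissible* if $\lambda,\lambda_1,\lambda_2\in(0,1)$ and $p_A,p_B\in(\lambda,1)$.

A *conflict* is a triple of one of the following types:

1. $(Y_e,I_c,0)$, where $e$ does not write $c$;
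2. $(Y_e,O_c,0)$, where $e$ does not read $c$;
3. $(Y_e,X_q,0)$, where $e$ does not start at $q$;
4. $(Y_e,X_q,1)$, where $e$ does not end at $q$.

Number the conflicts $1,\dots,J$, with those of type 1 first, and set $L=2J+1$. If conflict $k$ is $(Y,P,d)$, merge node $2k+d$ of $Y$ with node $2k$ of $P$. No node is merged twice. This defines $\mathcal N(M)$.

A packet that is sent into a track in slot $t$ and never waits is at its $j$-th node at the end of slot $t+j-1$. This gives the following rule.

> **Collision rule.** Let conflict $k$ be $(Y,P,d)$. Packets that enter $Y$ in slot $t$ and $P$ in slot $t'$, and never wait, meet at its merged node exactly when $t'=t+d$.

The network is feedforward. To see this, list the merged nodes of type 1 by number, then $A,B,C$, then the other merged nodes by number. Every route visits the listed nodes in this order. The sources have no incoming links, and every remaining node lies on only one route.

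## 4 Performance Analysis

In Sections 4.1 and 4.2, the rates of $\mathcal N(M)$ are admissible.

### 4.1 The Minimum Average Backlog

Let $N_{f,j}(t)$ count the packets of flow $f$ that have left the $j$-th node of their route by the end of slot $t$. Let $N_{f,0}(t)$ count arrivals. Under every policy,
$$
N_{f,j}(t)\le N_{f,j-1}(t-1). \tag{1}
$$
If the $j$-th node is $v\in\{A,B\}$, then also
$$
N_{f,j}(t)\le N_{f,j}(t-1)+s_v(t). \tag{2}
$$

The *reference system* uses the same outcomes, and its counts $\bar N_{f,j}(t)$ are defined recursively as the largest values that (1) and (2) allow. It consists of two non-idling queues in tandem and some pure delays. Let $Z(t)$ be its total backlog, and put
$$
\rho_0=(L+1)(2\lambda+\lambda_1+\lambda_2)+\frac{\lambda(1-\lambda)}{p_A-\lambda}+\frac{\lambda(1-\lambda)}{p_B-\lambda}. \tag{3}
$$

**Lemma 1.** Under every policy, $N_{f,j}(t)\le\bar N_{f,j}(t)$ and $|Q(t)|\ge Z(t)$. Moreover, $\mathbb EZ(t)\to\rho_0$, and there is $\kappa>0$ with $\Pr\{Z(t)=0\}\ge\kappa$ for all $t$.

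Call a policy *perfect* if $|Q(t)|=Z(t)$ almost surely for all $t$. Every finite sequence of arrivals and of coins at $A$ and $B$ has positive probability, so this property does not depend on the rates.

**Lemma 2.** If a perfect policy exists, then $\rho^*=\rho_0$. Otherwise $\rho^*>\rho_0$. Every regenerative policy with $\rho(\pi)=\rho_0$ is perfect.

Lemmas 1 and 2 are proved in Appendix A. The next two lemmas are the core of the paper and are proved in Appendices B and C.

**Lemma 3.** If $M$ has an infinite run, then $\mathcal N(M)$ has a perfect stationary policy.

**Lemma 4.** There is an algorithm that, given $M$ and query access to any perfect policy for $\mathcal N(M)$, prints an infinite run of $M$.

**Theorem 1.** No algorithm decides, given a network with rational parameters and a rational $r$, whether $\rho^*\le r$. This holds even for lightly loaded feedforward networks with three flows and two unreliable nodes.

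*Proof.* Given a deterministic program $M$, construct $\mathcal N(M)$ with $p_A=p_B=1/2$ and $\lambda=\lambda_1=\lambda_2=1/(8L+16)$. The three values $w_f$ sum to $4L+8$, so the network is lightly loaded. Set $r=\rho_0$. By Lemmas 2–4, $\rho^*\le r$ if and only if $M$ never halts. ∎

### 4.2 Convergence to the Optimal Policy

Theorem 1 leaves open that each individual network has a computable optimal stationary policy. We now rule this out, along with a weak form of exact learning.

A *committing learner* is a randomized algorithm that knows the rates and may sample the network without limit. From time to time it assigns an action to a state, and it never revises an assignment. It *succeeds* if its assignments agree with some optimal stationary policy and eventually cover each state that this policy can reach.

**Theorem 2.** There is a program $M_*$ such that the following hold in $\mathcal N(M_*)$ for all admissible rates.

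(a) We have $\rho^*=\rho_0$. One stationary policy $\pi^*$, independent of the rates, minimizes $|Q(t)|$ at every time on every sample path.

(b) No computable regenerative policy is optimal. In particular, no computable stationary policy is optimal.

(c) Every computable policy has a strictly larger expected backlog than $\pi^*$ at some time. It is therefore suboptimal for every discounted criterion.

(d) If the rates are rational, every committing learner succeeds with probability zero.

*Proof.* Let $\varphi_e$ be the $e$-th partial computable function. Call $b\in\{0,1\}^{\mathbb N}$ *diagonal* if $b_e\ne\varphi_e(e)$ whenever $\varphi_e(e)$ is defined. Diagonal sequences exist. None is computable, since $b=\varphi_e$ fails at position $e$.

At stage $k$, the program $M_*$ chooses $b_k$ freely and runs $\varphi_e(e)$ for $k$ steps for every $e\le k$. It halts if it finds $\varphi_e(e)=b_e$. A run is infinite exactly when its choices form a diagonal sequence.

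Lemmas 1 and 3 give (a). By Lemma 4, every perfect policy computes a diagonal sequence, so no computable policy is perfect. Lemma 2 then gives (b), and Lemma 1 gives (c).

For (d), we use the argument of [17]. With rational rates, samples can be generated from fair coins. Suppose a learner succeeds with positive probability. Feed its assignments to the algorithm of Lemma 4, waiting whenever a needed assignment is missing. By Lemma 2, this prints a diagonal sequence with positive probability. By the Lebesgue density theorem, we can fix a finite prefix of the coins so that this probability exceeds $2/3$.

Given $e$, enumerate finite coin strings until one value of $b_e$ has been printed with total probability above $1/3$. This search terminates. The value found occurs in some diagonal sequence, because failure has probability below $1/3$. It therefore differs from $\varphi_e(e)$ whenever the latter is defined. Doing this for every $e$ computes a diagonal sequence, a contradiction. ∎

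This applies directly to truncation. Let $\pi_1,\pi_2,\dots$ be any computable sequence of stationary policies for $\mathcal N(M_*)$, such as the truncated solutions of [4] joined to a computable fallback. None of them is optimal. If they converge pointwise to an optimal policy, then the threshold $U$ after which $\pi_U(Q)$ stops changing has no computable upper bound in terms of $|Q|$. Such a bound would make the limit computable.

### 4.3 Complexity Analysis

**Theorem 3.** Consider networks with rational parameters that satisfy Assumption 1.

(a) An algorithm computes $\rho^*$ to any requested precision. Hence deciding $\rho^*\le r$ is $\Pi^0_1$-complete, that is, equivalent to the complement of the halting problem.

(b) Given query access to any optimal stationary policy for $\mathcal N(M_*)$, an algorithm computes an optimal stationary policy for every such network.

*Proof.* We give the details in Appendix D. Discounted problems supply lower bounds converging to $\rho^*$, and finite-horizon problems with a quadratic terminal cost supply upper bounds. The upper bounds let us refute candidate policies one finite piece at a time. A diagonal sequence then selects a policy that is never refuted. ∎

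Some restriction on memory is needed in Theorem 2(b). A computable policy can run the cycles of Appendix D with slowly improving accuracy, and so attain $\rho^*$ as a long-run limit.

## 5 Conclusion

Exact backlog minimization is undecidable for open queueing networks, and optimal stationary policies need not be computable. Neither instability nor uncertainty about the rates is responsible. Thus the positive gap in guarantees such as that of RL-QN cannot be removed by any method that outputs a stationary policy.

These results concern exact optimality, and the gaps in our networks are very small. The construction uses a choice of routes and the precise timing of reliable nodes. It remains open whether the same results hold with fixed routes, or with exponential service times at every node.

## Appendix A. Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

The right sides of (1) and (2) are monotone in the counts, so induction gives $N_{f,j}\le\bar N_{f,j}$. Backlog equals arrivals minus departures from the last nodes. Hence $|Q(t)|\ge Z(t)$.

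A non-idling queue with Bernoulli$(\lambda)$ input and success probability $p>\lambda$ is a birth–death chain with stationary mean $\lambda(1-\lambda)/(p-\lambda)$. Its stationary output is again Bernoulli$(\lambda)$ [19]. The reference system therefore has a stationary version. A monitor packet spends $L+1$ slots at reliable nodes and a data packet spends $2L+2$, so the stationary mean is (3).

The empty state can be reached from every state. Hence the stationary law is unique and gives it some mass $\kappa>0$. The numbers of packets at the successive stages are updated by a nondecreasing map. Started from empty, they therefore increase in distribution to the stationary law. Both remaining claims follow. ∎

### A.2 Proof of Lemma 2

The first claim follows from Lemma 1. Suppose now that no perfect policy exists.

There are finitely many deterministic policies for each finite horizon. By König's lemma, there is $T$ such that every deterministic policy has $|Q(s)|>Z(s)$ for some $s\le T$ on some outcome sequence. Let $c>0$ be the smallest probability of an outcome sequence of length $T$.

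Take any policy, and condition on its random choices and on a history with $Z(t)=0$. Either $|Q(t)|\ge1$, or both systems are empty and the previous paragraph applies from time $t$. Therefore
$$
\sum_{s=t}^{t+T}\mathbb E\big[|Q(s)|-Z(s)\big]\ge\kappa c\qquad\text{for all }t. \tag{4}
$$
Averaging over $t$ gives $\rho(\pi)\ge\rho_0+\kappa c/(T+1)$, uniformly in $\pi$.

Finally, let $\pi$ be regenerative and not perfect. Then $|Q(T)|>Z(T)$ with some probability $c>0$ for some $T$. The policy restarts whenever both systems are empty, so (4) holds again and $\rho(\pi)>\rho_0$. ∎

## Appendix B. Proof of Lemma 3

Fix an infinite run of $M$. We first construct a policy with memory.

**The policy.** The controller simulates the automaton from the state $(0,\text{abort},0,0)$. In slot $t$ it takes a transition $e_t$ that reads the color of the packet at $C$, or nothing if $C$ is empty. The transition writes a color exactly when $S_0$ holds a packet, and that packet receives the color written. Choices at inc lines follow the fixed run, starting from its beginning after each wipe pass.

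A monitor packet at $S_1$ is routed to $X_q$, where $q$ is the starting state of $e_t$. A monitor packet at $S_2$ is routed to $Y_{e_t}$. Every nonempty node transmits, and $A$ and $B$ serve in order of arrival.

As long as the transitions $e_t$ exist, these choices trigger no conflict. By the collision rule, no reliable node ever holds two packets. Data packets are then read in the order in which they were written.

**The transitions exist.** Number the passes from $0$, and let block $k+1$ be the word written in pass $k$. Pass $k+1$ begins when the first packet of this block is read, and it reads the whole block before any later packet. Thus generations advance as Step 1 requires.

Within a pass, a star is written only when $z=1$ or the mode is wipe or abort. This condition persists until the pass ends. Hence all stars in a block come last, which is the other requirement of Step 1.

It remains to exclude a halt line in Step 2. Call a pass that begins at a program line a *program pass*. Any maximal sequence of consecutive program passes follows a wipe pass. It therefore starts at $\ell_0$ with a block of stars, which represents zero counters.

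A program pass leads to a further line only if it did not abort and it read a star. Such a pass wrote a letter in every slot. It copied all 1's and 2's except for the prescribed increment or decrement, and $u$ records the correct result of a zero test. The sequence of lines is therefore an initial part of the fixed run, and it never reaches a halt line.

**A stationary policy.** Let $\mathcal W$ be the set of states that this policy can reach. For each $Q\in\mathcal W$, fix one history leading to $Q$, and always use the action taken after that history. Choose actions arbitrarily outside $\mathcal W$.

The possible successors depend only on the state and the action, so the resulting stationary policy stays in $\mathcal W$. There, each reliable node holds at most one packet and every nonempty node transmits. The counts follow the reference recursion, and the policy is perfect. ∎

## Appendix C. Proof of Lemma 4

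If the policy is randomized, select at each history an action of positive probability. Such an action can be found by computing the probabilities with increasing precision. The resulting deterministic policy satisfies $|Q(t)|=Z(t)$ on every outcome sequence. By Lemma 1, the departures of each flow match those of the reference system.

We now choose the outcomes ourselves, after seeing the action in each slot.

### C.1 Packets Cannot Wait

**Lemma 5.** If $s_A(1)=\dots=s_A(t)=1$, then $N_{f,j}(t)=\bar N_{f,j}(t)$ for all $f$ and $j$.

*Proof.* Suppose $N_{f,j}(t)<\bar N_{f,j}(t)$. If the next stage is a pure delay in the reference system, the lag is passed on:
$$
N_{f,j+1}(t+1)\le N_{f,j}(t)<\bar N_{f,j}(t)=\bar N_{f,j+1}(t+1).
$$
A lag in a monitor flow, or in the data flow at or after $B$, thus reaches the last node. This contradicts perfection.

For any other lag, keep $s_A=1$. Node $A$ is then also a pure delay in the reference system, so its output lags at some time $t'\ge t$. After $t'$, set $s_A=0$ and $s_B=1$. The reference system eventually delivers every packet that passed $A$ by time $t'$, and the real system delivers fewer. This again contradicts perfection. ∎

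From now on, we set $s_A=1$ and let both monitor flows receive a packet in every slot. By Lemma 5, no packet waits except at $B$. Also, $B$ transmits whenever it is nonempty, because its coin may be $1$.

In each slot $t\ge2$, the policy sends monitor packets into some tracks $X_{q_t}$ and $Y_{e_t}$. A collision would force a packet to wait. The collision rule therefore gives three facts.

- The transition $e_t$ leads from $q_t$ to $q_{t+1}$.
- If a data packet enters $I_c$ in slot $t$, then $e_t$ writes $c$.
- If a data packet enters $O_c$ in slot $t$, then $e_t$ reads $c$.

The initial state $q_2$ is arbitrary, and a transition may read or write a color when no real packet is there. The rest of the proof deals with these two freedoms.

### C.2 Generations Cannot Be Skipped

We call the choice of $e_t$ *round* $t$. A data packet is *stored* from the round in which it enters $I_c$ until the round in which it enters $O_c$. Put $\Delta=L+3$. A stored packet is *ready* if it was written at least $\Delta$ rounds before the coming round. The ready packets are exactly those that $B$ can deliver for that round.

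The outcome of slot $t-1$ gives us two choices for round $t$.

- We may *feed*, by supplying a data arrival. Then $e_t$ writes a color, and a packet of that color is stored.
- We may *release* or *hold*, by setting $s_B$ to $1$ or $0$. If we release and some packet is ready, then one ready packet, selected by the policy, is removed, and $e_t$ reads its color.

**Lemma 6.** If a packet $P$ is ready, then the automaton has a path from its current state that reads the color of a stored packet in every transition and ends by reading the color of $P$.

*Proof.* Consider the continuation in which we always release and never feed. Every round removes a stored packet until $P$ is removed, and only finitely many are stored. ∎

Let $g$ be the automaton's current generation. Call the store *ordered* if all its packets have generation $g$ or $g+1$, and those of generation $g$ are older than the others.

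**Lemma 7.** Suppose the store is ordered before a round and contains a ready packet after it. Then it is ordered after the round. If the round begins a new pass, no packet of the old generation remains.

*Proof.* If no new pass begins, a newly stored packet has generation $g+1$, and the order is preserved.

Otherwise the current generation becomes $g+1$, and a newly stored packet has generation $g+2$. Suppose a packet of generation $g$ remains. Then the oldest stored packet has generation $g$, and it is ready. To read generation $g\equiv g+4$, the automaton must first read generation $g+3$. No such packet is stored, which contradicts Lemma 6. So only generations $g+1$ and $g+2$ remain, in that order. ∎

### C.3 Forcing a Run

**Stage 1: fill the store.** We hold throughout this stage. Feed one packet and wait until it is ready. It is the only stored packet, so by Lemma 6 its color can be read from the current state. Hence the store is ordered. Then feed until $\Delta$ packets are stored. The first packet stays ready during this time.

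In all later rounds we feed, so the store never has fewer than $\Delta$ packets. At most $\Delta-1$ stored packets can fail to be ready. By Lemma 7, the store remains ordered forever. Since we always feed, no later round sets the mode to abort.

**Stage 2: force a restart.** Feed and release in every round, so that all reads and writes are real. Each pass ends, because it removes packets of the current generation and adds none.

By Lemma 7, just before a new pass begins, the store consists entirely of packets of that pass's generation. Call these its *block*. The pass reads exactly this block and writes the block of the next pass.

Consider the passes that begin in this stage. A program pass whose block contains a star writes one star fewer than it reads. A program pass with no star is followed by a wipe pass. Hence a wipe pass begins after finitely many rounds. It writes $\Delta$ stars, and the next pass begins at $\ell_0$ with these stars as its block.

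**Stage 3: run the program.** From this pass on, continue to feed in every round. Release in every round except one per pass: hold once when exactly one packet of the block is left.

We show by induction that each block has $\Delta$ stars, and that the mode and the numbers of 1's and 2's give successive configurations of a run of $M$. This holds for the first pass.

When we hold, at least one star has been read, since $\Delta\ge2$. Thus $z=1$. One packet of the current generation remains, so by Lemma 7 this round cannot begin a new pass. Its transition reads either nothing or an imaginary star of the current generation. In both cases it writes a real star and leaves the automaton's state unchanged.

All other reads and writes are real, and by Lemma 7 the pass reads its entire block. It therefore performs the prescribed increment or decrement, copies the other 1's and 2's, and ends with $z=1$ and the correct value of $u$. It uses up one star and gains one from the held round. The next round begins a new pass at a correct successor line, which completes the induction.

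A perfect policy supplies a transition in every round, and no transition enters a halt line. The modes in Stage 3 thus form an infinite run of $M$. Each of our moves was computed from finitely many actions of the policy, so this procedure is the required algorithm. ∎

## Appendix D. Proof of Theorem 3

Let $V_\beta(Q)$ be the optimal $\beta$-discounted cost from $Q$. We use the following result.

**Lemma 8** (Sennott [20, Theorem 7.2.3]). Consider an MDP with countably many states, nonnegative cost $c$, and finitely many actions and successors at each state. Suppose $V_\beta$ is finite and $0\le V_\beta(Q)-V_\beta(0)\le H(Q)<\infty$ for all $\beta\in(0,1)$. Then $(1-\beta)V_\beta(0)\to\rho^*<\infty$ as $\beta\uparrow1$. Moreover, there are a stationary policy $\hat\pi$ and a function $h\ge0$ with $h(0)=0$ such that
$$
c(Q)+\mathbb E_{\hat\pi}\big[h(Q(t+1))\mid Q(t)=Q\big]\le\rho^*+h(Q). \tag{5}
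$$

The hypotheses hold here. Backlog grows at most linearly, so $V_\beta$ is finite. A controller that starts empty can imitate any policy started at $Q$ by treating the initial packets as imaginary. Hence $V_\beta(0)\le V_\beta(Q)$. Assumption 1 gives $H(Q)=K|Q|^2$.

Summing (5) yields
$$
C_T(\hat\pi)+\mathbb E_{\hat\pi}h(Q(T))\le T\rho^*\qquad\text{for all }T. \tag{6}
$$

### D.1 Proof of Part (a)

**Lower bounds.** By (6),
$$
V_\beta(0)\le(1-\beta)\sum_{T\ge1}\beta^{T-1}C_T(\hat\pi)\le\frac{\rho^*}{1-\beta}.
$$
For rational $\beta$, finite-horizon dynamic programming computes $V_\beta(0)$ to any precision. By Lemma 8, we obtain computable lower bounds converging to $\rho^*$.

**Upper bounds.** Define the computable numbers
$$
G_T=\min_\pi\Big\{C_T(\pi)+K\,\mathbb E_\pi|Q(T)|^2\Big\}.
$$
Run a minimizer for $T$ slots, empty the network using Assumption 1, and repeat. Each cycle lasts at least $T$ slots and has expected cost at most $G_T$. Thus $\rho^*\le G_T/T$.

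If the network has $n$ nodes, its backlog falls by at most $n$ per slot. Iterating (5) for $k=\lfloor|Q|/(2n)\rfloor$ slots gives $h(Q)\ge k(|Q|/2-\rho^*)$. Hence $|Q|^2\le a(1+h(Q))$ for some constant $a$.

Since $\limsup_T C_T(\hat\pi)/T\ge\rho^*$, inequality (6) implies $\liminf_T\mathbb E_{\hat\pi}h(Q(T))/T=0$. Using $\hat\pi$ in the definition of $G_T$, we conclude that
$$
\inf_T G_T/T=\rho^*. \tag{7}
$$

Computing both families of bounds until they are close approximates $\rho^*$. If $\rho^*>r$, some lower bound eventually certifies this. So the question $\rho^*\le r$ is in $\Pi^0_1$, and the reduction in Theorem 1 shows that it is complete.

### D.2 Proof of Part (b)

By Lemmas 2 and 4, an optimal stationary policy for $\mathcal N(M_*)$ computes a diagonal sequence $b$.

For the given network, let $\mathcal P$ be the set of stationary policies with $C_T(\pi)\le T\rho^*$ for all $T$. Its members are optimal, and it contains $\hat\pi$ by (6). By (7), a policy lies outside $\mathcal P$ exactly when $C_T(\pi)/T>G_{T'}/T'$ for some $T,T'$. Such a violation can be verified from the actions at finitely many states.

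Encode stationary policies as infinite binary strings, with one block of bits per state, so that every string encodes a policy. Call a finite string *dead* if none of its extensions encodes a member of $\mathcal P$. By compactness, the dead strings can be enumerated by an algorithm. The empty string is not dead.

Given a string $\sigma$ that is not dead, compute the index $e$ of a machine that searches for $i\in\{0,1\}$ such that $\sigma i$ is dead and outputs the first one it finds. If it outputs $i$, then $b_e=1-i$, and $\sigma b_e$ is not dead. If it never halts, neither extension is dead.

Appending $b_e$ and repeating produces an infinite string with no dead prefix. Every violation is witnessed by a finite prefix, so this string encodes a member of $\mathcal P$. ∎

## References

[1] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automatic Control* 37, 1992.

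[2] C. Buyukkoc, P. Varaiya and J. Walrand. The $c\mu$ rule revisited. *Advances in Applied Probability* 17, 1985.

[3] L. Tassiulas and A. Ephremides. Dynamic server allocation to parallel queues with randomly varying connectivity. *IEEE Trans. Information Theory* 39, 1993.

[4] B. Liu, Q. Xie and E. Modiano. RL-QN: A reinforcement learning framework for optimal control of queueing systems. arXiv:2011.07401.

[5] D. Shah, Q. Xie and Z. Xu. Stable reinforcement learning with unbounded state space. arXiv:2006.04353.

[6] J. G. Dai and M. Gluzman. Queueing network controls via deep reinforcement learning. *Stochastic Systems* 12, 2022.

[7] S. Adler and V. Subramanian. Bayesian learning of optimal policies in Markov decision processes with countably infinite state-space. *NeurIPS*, 2023.

[8] B. Ata, J. M. Harrison and N. Si. Singular control of (reflected) Brownian motion: A computational method suitable for queueing applications. arXiv:2312.11823.

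[9] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of optimal queuing network control. *Mathematics of Operations Research* 24, 1999.

[10] D. Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. *Mathematics of Operations Research* 27, 2002.

[11] D. Gamarnik. Computing stationary probability distributions and large deviation rates for constrained random walks: The undecidability results. arXiv:math/0204268.

[12] D. Gamarnik and D. Katz. On deciding stability of multiclass queueing networks under buffer priority scheduling policies. *Annals of Applied Probability* 19, 2009.

[13] P. A. Abdulla, R. Ciobanu, R. Mayr, A. Sangnier and J. Sproston. Qualitative analysis of VASS-induced MDPs. *FoSSaCS*, 2016.

[14] O. Madani, S. Hanks and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147, 2003.

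[15] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[16] M. O. Rabin. Effective computability of winning strategies. In *Contributions to the Theory of Games III*. Princeton University Press, 1957.

[17] C. G. Jockusch and R. I. Soare. $\Pi^0_1$ classes and degrees of theories. *Trans. American Mathematical Society* 173, 1972.

[18] F. P. Kelly and C. N. Laws. Dynamic routing in open queueing networks: Brownian models, cut constraints and resource pooling. *Queueing Systems* 13, 1993.

[19] J. Hsu and P. J. Burke. Behavior of tandem buffers with geometric input and Markovian output. *IEEE Trans. Communications* 24, 1976.

[20] L. I. Sennott. *Stochastic Dynamic Programming and the Control of Queueing Systems*. Wiley, 1999.
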